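# Never-longer adaptive confidence intervals for ordered normal means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y\sim N_k(\mu,\Sigma)$, where $\Sigma$ is known and $\mu_1\le\cdots\le\mu_k$. For $0<\alpha\le1/2$, we construct an interval for any one of the means that has coverage at least $1-\alpha$ at every ordered $\mu$ and is never longer than the standard interval. Suppose that $\Sigma$ is a positive diagonal matrix plus a multiple of $\mathbf 1\mathbf 1^\top$, as for independent groups or compound symmetry. Then, at every ordered $\mu$, the expected length is at most $1+C/z_{1-\alpha/2}$ times the least expected length that any valid confidence set can have at that $\mu$. The constant $C$ is absolute, although large. The interval is therefore fully efficient as $\alpha\to0$, uniformly in $k$, the variances and the means. For general $\Sigma$ we obtain an oracle inequality free of $k$. For any closed convex restriction on $m$ linear forms, a never-longer interval exists with factor $1+C\sqrt m/z_{1-\alpha/2}$, and the order $\sqrt m$ cannot be improved at fixed $\alpha<1/2$. The main tool is Gaussian isoperimetry, which lets us combine the standard interval with other confidence limits without a Bonferroni increase in its length. For fixed $k$, an empirical-likelihood version is asymptotically valid, uniformly over ordered means in a location model.

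## 1. Introduction

An investigator who knows that several means are ordered expects this knowledge to sharpen inference about each of them. The theory of estimation and testing under order restrictions is well developed (Robertson, Wright and Dykstra, 1988; Silvapulle and Sen, 2005). Interval estimation is harder, because the distributions of restricted statistics depend on the unknown gaps between the means.

Garg (2026) exhibits this dependence for the empirical likelihood (EL) of two ordered means, building on El Barmi (1996). The constrained ratio has a limit law that changes with the local distance from the boundary, and its calibration changes again when a parameter is profiled out. His data analyses report ordinary scalar intervals truncated to the parameter space, and he does not claim that the restriction has added information. This leaves a basic question. Can an interval for one mean use all the information in the ordering without ever being longer than the interval that ignores it?

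Two lines of work give partial answers. The first protects the standard interval. Kelly (1989) and Hwang and Peddada (1994) show that suitable recentring improves coverage, with the length unchanged. Park, Kalbfleisch and Taylor (2014) shorten the intervals and prove coverage for two groups with a known variance ratio. Cox (2024) gives a valid interval that is never longer than the standard one when there is a single linear inequality.

The second line seeks adaptation. Cai and Low (2004) give a general theory. Cai, Low and Xia (2013) construct intervals for the value of a monotone function whose expected length is within a fixed constant factor of the best possible at every such function. Dümbgen (2003) gives adaptive simultaneous bands. These procedures are not designed to respect the standard length when the restriction turns out to be uninformative. The two aims cannot be combined by the usual devices: reporting the shorter of two valid intervals can lose coverage, and a Bonferroni correction lengthens the standard interval.

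Let
$$
Y\sim N_k(\mu,\Sigma),\qquad \Theta=\{\mu:\mu_1\le\cdots\le\mu_k\},
$$
with $\Sigma$ known and positive definite. Fix $i$ and $0<\alpha\le1/2$, and put $z=z_{1-\alpha/2}$. Following Pratt (1961) and Cai, Low and Xia (2013), we use the benchmark
$$
\Lambda(\mu)=\inf\Big\{E_\mu|\mathcal C|:\ P_\nu(\nu_i\in\mathcal C)\ge1-\alpha\ \text{ for all }\nu\in\Theta\Big\},
$$
where $|\cdot|$ is Lebesgue measure. A competitor in this infimum may be tailored to $\mu$ and be arbitrarily long elsewhere. We construct one interval $I$ with
$$
\inf_{\mu\in\Theta}P_\mu(\mu_i\in I)\ge1-\alpha,\qquad |I|\le2z\sqrt{\Sigma_{ii}}\quad\text{for all data}.
$$
If $\Sigma$ is a positive diagonal matrix plus a multiple of $\mathbf 1\mathbf 1^\top$, it also satisfies
$$
E_\mu|I|\le(1+C/z)\,\Lambda(\mu)\qquad\text{for all }\mu\in\Theta,
$$
with $C$ an absolute constant. Thus, at high confidence levels, neither ignorance of $\mu$ nor the bound on the length costs anything to first order.

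There are four contributions. First, we prove that the standard interval can be slid inside any pair of sufficiently smooth confidence limits, taken at a somewhat stricter level, without losing its nominal coverage. Second, we construct such limits for ordered means and obtain the result above, together with an oracle inequality for every covariance matrix. Third, we treat partial orders and general convex restrictions, which gives never-longer intervals under any number of inequalities. We also show that a bound free of the dimension is impossible for general convex sets, and for ordered means with general covariance. Fourth, we transfer the coverage and length guarantees to EL intervals, asymptotically and for fixed $k$.

Section 2 gives the construction and the main results. Section 3 gives the lower bounds, Section 4 the EL version, and Section 5 a discussion. The lemmas and propositions are proved in Appendix A.

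## 2. Confidence intervals under the order restriction

We begin with a general parameter set $\Theta\subset\mathbb R^k$ and a target $\theta(\mu)=c^\top\mu$ that is not constant on $\Theta$. Throughout Sections 2 and 3, $Y\sim N_k(\mu,\Sigma)$ with $\Sigma$ known and positive definite, and $0<\alpha\le1/2$. Hence $z>0.67$. Put
$$
X=c^\top Y,\qquad \sigma^2=c^\top\Sigma c,\qquad S=[X-z\sigma,\,X+z\sigma].
$$
A confidence set is *valid* if its coverage is at least $1-\alpha$ at every point of $\Theta$. We define $\Lambda$ as above, with target $\theta$. The letter $C$ denotes an absolute constant that may change between occurrences.

Distances and Lipschitz constants refer to $\|h\|=(h^\top\Sigma^{-1}h)^{1/2}$. An affine statistic $V(y)=v_0+v^\top y$ has mean $V(\mu)$ and standard deviation $s(V)=(v^\top\Sigma v)^{1/2}$. The number $s(V)$ is also its Lipschitz constant.

We use three standard facts.

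- **(G1)** For a Borel set $E$ and $r\ge0$, $P\{\operatorname{dist}(Y,E)\le r\}\ge\Phi\big(\Phi^{-1}\{P(Y\in E)\}+r\big)$ (Borell, 1975; Sudakov and Tsirelson, 1978).
- **(G2)** If $f$ is $t$-Lipschitz, then $P\{f(Y)>Ef(Y)+tx\}\le e^{-x^2/2}$ for $x\ge0$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6).
- **(G3)** If finite centred Gaussian families satisfy $E(\xi_j-\xi_r)^2\le E(\xi'_j-\xi'_r)^2$ for all $j,r$, then $E\max_j\xi_j\le E\max_j\xi'_j$. This is the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3).

Write $\bar\Phi=1-\Phi$. By log-concavity, $\bar\Phi(x+1)/\bar\Phi(x)$ is decreasing, and it is below $1/3$ at zero. Therefore
$$
\bar\Phi(x+1)\le\bar\Phi(x)/3,\qquad x\ge0.\tag{1}
$$

### 2.1 Sliding the standard interval

For an interval $J=[j_1,j_2]$ and real numbers $l,u$, define
$$
\operatorname{slide}(J;l,u)=\Big[\max\{l,\min(j_1,u-|J|)\},\ \min\{u,\max(j_2,l+|J|)\}\Big].\tag{2}
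$$
If $J$ fits inside $[l,u]$, this moves it there by the smallest possible shift. Otherwise the result is $[l,u]$ itself. It is empty when $l>u$, and may then be replaced by any single point without affecting our results.

Put
$$
a=z+1,\qquad \kappa=\frac{2z}{2z+3},\qquad \beta=\frac{\Phi(a)-\Phi(z)}2 .
$$
Given limits $L(Y)$ and $U(Y)$, let
$$
L^*=\max(L,X-a\sigma),\qquad U^*=\min(U,X+a\sigma),\qquad I=\operatorname{slide}(S;L^*,U^*).\tag{3}
$$
Then
$$
|I|=\min\{2z\sigma,\,(U^*-L^*)_+\}.\tag{4}
$$

The first theorem shows that the coverage gained by moving $S$ repays the coverage lost when $L$ or $U$ is wrong.

**Theorem 2.1 (Sliding).** *Fix $\mu\in\mathbb R^k$ and put $\theta=\theta(\mu)$. Suppose that $L$ and $U$ are $\kappa\sigma$-Lipschitz, the cases $L\equiv-\infty$ and $U\equiv+\infty$ being allowed, and that*
$$
P_\mu(L>\theta)\le\beta,\qquad P_\mu(U<\theta)\le\beta .
$$
*Then $P_\mu(\theta\in I)\ge1-\alpha$.*

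*Proof.* After an affine change of variables, $\theta=0$, $\sigma=1$, the norm is Euclidean, and $Y=(X,W)$ is standard normal on $\mathbb R\times\mathbb R^{k-1}$. Define
$$
\begin{aligned}
B_+&=\{|X|\le a,\ U<0\},& G_+&=\{z<X\le a,\ U\le2z\},\\
B_-&=\{|X|\le a,\ L>0\},& G_-&=\{-a\le X<-z,\ L\ge-2z\}.
\end{aligned}
$$
The events $\{|X|\le z\}$, $G_+$ and $G_-$ are disjoint. By (2), $0\in I$ on their union, outside $B_+\cup B_-$. Hence
$$
P(0\in I)\ge1-\alpha+\{P(G_+)-P(B_+)\}+\{P(G_-)-P(B_-)\}.
$$
By symmetry, it suffices to prove that $P(G_+)\ge p$, where $p=P(B_+)$. We may assume $0<p\le\beta$.

Let $E_x=\{w:U(x,w)<0\}$. Since $p=\int_{-a}^a\phi(x)P(W\in E_x)\,dx$, there is an $x\in[-a,a]$ with
$$
P(W\in E_x)\ge\frac{p}{2a\,\phi(x)} .
$$
Write $P(W\in E_x)=\Phi(b)$, and define $d>0$ by $d^2=(2a+1)^2-1-(a-x)^2$. Then
$$
d^2+x^2=3a^2+4a+2ax\ge a^2+4a.\tag{5}
$$

If $z<x'\le a$, then $(x'-x)^2\le1+(a-x)^2$. If also $\operatorname{dist}(w',E_x)\le d$, the point $(x',w')$ is within distance $2a+1$ of $\{U<0\}$. Thus $U(x',w')\le\kappa(2a+1)=2z$. By independence and (G1),
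$$
P(G_+)\ge2\beta\,\Phi(b+d).
$$

*Case 1: $b+d\ge0$.* Then $P(G_+)\ge\beta\ge p$.

*Case 2: $b+d<0$.* For $t\le b$ we have $\phi(t+d)=\phi(t)e^{-td-d^2/2}\ge\phi(t)e^{d^2/2}$. Integration gives $\Phi(b+d)\ge e^{d^2/2}\Phi(b)$. Since $2\beta\ge\phi(a)$, (5) yields
$$
P(G_+)\ge\frac{p}{2a}\,e^{(d^2+x^2-a^2)/2}\ge p\,\frac{e^{2a}}{2a}\ge p.\qquad\square
$$

At $\alpha=0.05$ the constants are $\kappa\approx0.566$ and $\beta\approx0.0117$. The comparison of gain with loss holds however small the loss is. This matters when the means are far apart, since both terms are then tiny and there is no fixed surplus of coverage to spend.

### 2.2 Confidence limits at an estimated scale

We build $L$ and $U$ from two families $\mathcal V_+$ and $\mathcal V_-$ of affine statistics, subject to the following conditions.

- **(A1)** For every $\mu\in\Theta$, $V(\mu)\ge\theta(\mu)$ if $V\in\mathcal V_+$, and $V(\mu)\le\theta(\mu)$ if $V\in\mathcal V_-$.
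- **(A2)** Both families contain $X$, and every member has $s(V)\le\sigma$.
- **(A3)** For some $\Gamma\ge1$ and every $t>0$,
$$
E\sup\{|V(Y)-V(\mu)|:V\in\mathcal V_+\cup\mathcal V_-,\ s(V)\le t\}\le\Gamma t .
$$

In (A3), an empty supremum is zero, and the expectation does not depend on $\mu$. Put
$$
A=30\Gamma,\qquad \lambda=\frac{2(z+A)}{\kappa},\qquad \kappa_0=\frac{\kappa z}{z+A}.
$$
The estimated scale is
$$
\tau(y)=\inf_{V\in\mathcal V_+,\,V'\in\mathcal V_-}\max\Big\{\frac{V(y)-V'(y)}{\lambda},\ s(V),\ s(V')\Big\}.
$$
It is the smallest standard error at which an upward-biased and a downward-biased estimate still agree. Choosing a scale by such a comparison follows Lepski (1990) and Cai, Low and Xia (2013). The advantage of this particular form is that $\log\tau$ is Lipschitz.

Define the penalty
$$
\psi(s,t)=\begin{cases}t,&s\le t,\\ s\{1+\log(s/t)\},&s>t.\end{cases}
$$
For a finitely supported probability distribution $\pi$ on either family, write
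$$
V_\pi=\sum_V\pi_VV,\qquad \psi(\pi,t)=\sum_V\pi_V\,\psi(s(V),t),\qquad \bar s(\pi)^2=\sum_V\pi_V\,s(V)^2 .
$$
The limits are
$$
\begin{aligned}
U(y)&=\inf\big\{V_\pi(y)+a\,s(V_\pi)+A\,\psi(\pi,\tau(y)):\ \pi\text{ on }\mathcal V_+,\ s(V_\pi)\le\kappa_0\sigma\big\},\\
L(y)&=\sup\big\{V_\pi(y)-a\,s(V_\pi)-A\,\psi(\pi,\tau(y)):\ \pi\text{ on }\mathcal V_-,\ s(V_\pi)\le\kappa_0\sigma\big\},
\end{aligned}\tag{6}
$$
with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. From now on, $I$ is the interval (3) with these limits.

The next lemma verifies the hypotheses of Theorem 2.1.

**Lemma 2.2 (Validity).** *Under (A1)–(A3), each limit in (6) is $\kappa\sigma$-Lipschitz or identically infinite, and $P_\mu\{L\le\theta(\mu)\le U\}\ge1-\beta$ for every $\mu\in\Theta$. Consequently $I$ is valid.*

To bound the length, define
$$
\Omega_\pm(\mu)=\inf_{\pi\text{ on }\mathcal V_\pm}\max\big\{|V_\pi(\mu)-\theta(\mu)|+z\,s(V_\pi),\ z\,\bar s(\pi)\big\},\qquad \Omega=\Omega_++\Omega_- .
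$$
When $\pi$ is a point mass, the maximum is the absolute bias plus $z$ standard errors.

**Lemma 2.3 (Oracle inequality).** *Under (A1)–(A3), $E_\mu|I|\le(1+C\Gamma/z)\,\Omega(\mu)$ for every $\mu\in\Theta$.*

### 2.3 The benchmark

Let $\Theta$ be closed and convex. Define the local moduli
$$
\omega_\pm(\mu)=\max\big\{\pm(\theta(\nu)-\theta(\mu)):\nu\in\Theta,\ \|\nu-\mu\|\le z\big\},\qquad \omega=\omega_++\omega_- .
$$
The following lemma links them to affine statistics and to $\Lambda$. Its ideas are classical (Pratt, 1961; Donoho, 1994). We include a proof because we need the constants.

**Lemma 2.4 (Benchmark).** *Let $\Theta$ be closed and convex, and let $\mu\in\Theta$.*

*(a) There are affine statistics with $V_-\le\theta\le V_+$ on $\Theta$, $s(V_\pm)\le\sigma$, and*
$$
|V_\pm(\mu)-\theta(\mu)|+z\,s(V_\pm)=\omega_\pm(\mu).
$$

*(b) We have $(1+22/z)^{-1}\,\omega(\mu)\le\Lambda(\mu)\le(1+1/z)\,\omega(\mu)$.*

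Since $z>0.67$, Lemmas 2.3 and 2.4 show that, under (A1)–(A3) and for any $K>0$,
$$
\Omega(\mu)\le K\omega(\mu)\quad\Longrightarrow\quad E_\mu|I|\le K(1+C\Gamma/z)\,\Lambda(\mu).\tag{7}
$$
We therefore need families that are small enough for (A3) and rich enough to attain the modulus.

### 2.4 Ordered means

Let $\Theta=\{\mu_1\le\cdots\le\mu_k\}$ and $\theta(\mu)=\mu_i$. For each $j$, let $P_j(Y)$ be the convex combination of minimum variance of the coordinates between $i$ and $j$, inclusive. Put $s_j=s(P_j)$ and
$$
\mathcal V_+=\{P_r:r\ge i\},\qquad \mathcal V_-=\{P_j:j\le i\}.\tag{8}
$$
Each limit in (6) is then the value of a convex program in at most $k$ variables.

The pooled estimates fluctuate no more than a Brownian motion, whatever the correlations.

**Lemma 2.5 (Pools).** *For every $k$, $i$ and $\Sigma$, the families (8) satisfy (A1)–(A3) with $\Gamma=4$.*

We state the next lemma for a general partial order $\preceq$, with $\Theta$ the set of vectors that respect it. Suppose that
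$$
\Sigma=\operatorname{diag}(1/n_1,\ldots,1/n_k)+\gamma\mathbf 1\mathbf 1^\top,\qquad n_j>0,\quad\gamma\in\mathbb R,\tag{9}
$$
is positive definite. Let $Q=\{j:j\succeq i\}$. Take $\mathcal V_+$ to consist of the averages
$$
\bar Y_J=\frac1{N_J}\sum_{j\in J}n_jY_j,\qquad N_J=\sum_{j\in J}n_j,\tag{10}
$$
over the nonempty sets $J\subset Q$ that are closed downward within $Q$. Define $\mathcal V_-$ in the same way for the reversed order. For the simple order these are the families (8), because $\gamma$ adds the same amount to the variance of every convex combination.

**Lemma 2.6 (Averages attain the modulus).** *Under (9), the families (10) satisfy $\Omega(\mu)\le\omega(\mu)$ for every $\mu\in\Theta$.*

We can now prove the main result.

**Theorem 2.7 (Simple order).** *Let $Y\sim N_k(\mu,\Sigma)$ with $\Sigma$ known and positive definite, and let $0<\alpha\le1/2$. Let $I$ be the interval for $\mu_i$ defined by (3), (6) and (8), with $\Gamma=4$. There is an absolute constant $C$ such that the following hold for every $\mu$ with $\mu_1\le\cdots\le\mu_k$.*

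*(a) $P_\mu(\mu_i\in I)\ge1-\alpha$, and $|I|\le2z\sqrt{\Sigma_{ii}}$ for all data.*

*(b) For every $\Sigma$,*
$$
E_\mu|I|\le(1+C/z)\min_{j\le i\le r}\{\mu_r-\mu_j+z(s_j+s_r)\}.
$$

*(c) If $\Sigma$ has the form (9), then*
$$
E_\mu|I|\le(1+C/z)\,\Lambda(\mu).
$$

*(d) If the correlation matrix has condition number $\chi$, then*
$$
E_\mu|I|\le(1+\sqrt\chi\,)(1+C/z)\,\Lambda(\mu).
$$

*Proof.* Part (a) follows from (4) and Lemmas 2.2 and 2.5. For (b), apply Lemma 2.3 with point masses at $P_r$ and $P_j$. Their absolute biases are at most $\mu_r-\mu_i$ and $\mu_i-\mu_j$. Part (c) follows from Lemma 2.6 and (7).

For (d), let $D=\operatorname{diag}(1/n_j)$ be the diagonal of $\Sigma$ multiplied by the smallest eigenvalue of the correlation matrix. Then $D\le\Sigma\le\chi D$ as quadratic forms. Subtract a constant from all means so that $\mu_i=0$.

Put $g_j=(b-\mu_j)_+\mathbf 1\{j\ge i\}$, with $b>0$ chosen so that $\sum_jn_jg_j^2=z^2$. Then $\mu+g\in\Theta$ and $\|g\|\le z$, so $b\le\omega_+(\mu)$. Let $r$ be the last index with $\mu_r<b$, and let $N=\sum_{j=i}^rn_j$. We have $z^2\le b^2N$. Comparing $P_r$ with the average weighted by the $n_j$ gives
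$$
s_r^2\le\chi/N\le\chi b^2/z^2 .
$$
The bias of $P_r$ is at most $b$, so $\Omega_+(\mu)\le(1+\sqrt\chi)\,\omega_+(\mu)$. The lower side is symmetric, and (7) completes the proof. $\square$

For example, take $\Sigma=I_k$, $\mu_j=f(j/k)$ and $i=\lceil k/2\rceil$, with $\alpha$ fixed. Part (b) gives expected length $O(k^{-1/3})$ for a nondecreasing Lipschitz $f$, and $O(k^{-1/2})$ when $f$ is constant near $1/2$. Neither bound has a logarithmic factor. When the means are widely separated, part (a) still limits the length to $2z$.

### 2.5 Partial orders and convex restrictions

Other restrictions require only a different choice of families. The *width* of a partial order is the largest number of mutually incomparable elements. An umbrella order, for instance, has width at most two.

**Theorem 2.8 (Other restrictions).** *Let $\Sigma$ be known and positive definite, and let $0<\alpha\le1/2$. In each setting below there is a valid interval $I$, never longer than $S$, that satisfies the stated bound at every $\mu\in\Theta$.*

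*(a) The means respect a partial order of width $w$, the target is $\mu_i$, and $\Sigma$ is diagonal. Then*
$$
E_\mu|I|\le(1+C\sqrt w/z)\,\Lambda(\mu).
$$

*(b) $\Theta=\{\mu:M\mu\in\mathcal K\}$, where $M$ has $m\ge1$ rows and $\mathcal K$ is closed and convex. The target is any linear function that is not constant on $\Theta$, and $\Sigma$ is arbitrary. Then*
$$
E_\mu|I|\le(1+C\sqrt m/z)\,\Lambda(\mu).
$$

*Proof.* (a) The families (10), with $\gamma=0$, satisfy (A1) and (A2). By Dilworth's theorem, $Q$ can be partitioned into at most $w$ chains. Each set $J$ meets every chain in an initial segment. Along chain $h$, the partial sums of $n_j(Y_j-\mu_j)$ can be represented as values of a standard Brownian motion $B_h$ at the partial sums of the $n_j$.

For $\epsilon>0$, let $M_h=\sup_{x\ge0}\{|B_h(x)|-\epsilon x\}$. The supremum of $B_h(x)-\epsilon x$ is exponential with mean $1/(2\epsilon)$, so $EM_h\le1/\epsilon$. If $s(\bar Y_J)\le t$, then $N_J\ge t^{-2}$, and
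$$
|\bar Y_J-E\bar Y_J|\le\epsilon+t^2\sum_hM_h .
$$
For $\epsilon=t\sqrt w$, the right side has mean at most $2t\sqrt w$. The same holds for $\mathcal V_-$, so (A3) holds with $\Gamma=4\sqrt w$. Now apply Lemmas 2.2 and 2.6, with (4) and (7).

(b) Let $\mathcal V_\pm$ contain all affine statistics that satisfy (A1) and have $s(V)\le\sigma$. An affine function of one sign on a line is constant on that line. Hence the slope of $V-\theta$ is orthogonal to $\ker M$, and all slopes lie in the span of $c$ and the rows of $M$. The supremum in (A3) is therefore bounded by $t$ times a chi variable with at most $m+1$ degrees of freedom. We may take $\Gamma=\sqrt{m+1}$. Lemma 2.4(a) gives $\Omega\le\omega$, and the result follows from Lemma 2.2, (4) and (7). $\square$

## 3. Limits of adaptation

The next result shows that the order $\sqrt m$ in Theorem 2.8(b) is sharp at a fixed level. It also shows that some condition on $\Sigma$ is needed in Theorem 2.7(c). Both bounds apply to all valid intervals, including those that may exceed the standard length.

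**Proposition 3.1 (Lower bounds).** *Fix $0<\alpha<1/2$, and let the target be $\mu_1$. There is a constant $c_\alpha>0$ such that the following hold for all sufficiently large $m$.*

*(a) For $\Sigma=I_m$ and some polytope $\Theta\subset\mathbb R^m$, every valid interval $J$ satisfies*
$$
\sup_{\mu\in\Theta}E_\mu|J|/\Lambda(\mu)\ge c_\alpha\sqrt m .
$$

*(b) For the simple order on $k=4m+1$ means and some positive definite $\Sigma$, every valid interval $J$ satisfies*
$$
\sup_{\mu\in\Theta}E_\mu|J|/\Lambda(\mu)\ge c_\alpha k^{1/4}.
$$

## 4. Empirical-likelihood intervals

We return to the location model used by Garg (2026) to study the approach to the boundary. Let $k$ be fixed, and observe
$$
X_j=\mu+\varepsilon_j\in\mathbb R^k,\qquad j=1,\ldots,n,
$$
where $\mu_1\le\cdots\le\mu_k$. The errors are i.i.d. from a fixed unknown law with mean zero, positive definite covariance $\Sigma$ and a finite third moment.

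Let $J_n$ be the ordinary scalar EL interval for $\mu_i$, calibrated by $\chi^2_1$ at level $1-\alpha$. Let $\widehat\Sigma_n$ be the sample covariance of the first $m_n$ observations, where $m_n\to\infty$ and $m_n/n\to0$. Replace it by the identity if it is singular. Compute $L^*$ and $U^*$ as in Theorem 2.7, using the full sample mean for $Y$ and $\widehat\Sigma_n/n$ for its covariance. Define
$$
I_n=\operatorname{slide}(J_n;L^*,U^*).
$$

One calibration then serves for interior points, boundary points and all sequences between them.

**Proposition 4.1 (EL version).** *Under these assumptions, with $0<\alpha\le1/2$, we have $|I_n|\le|J_n|$ for all data, and*
$$
\liminf_{n\to\infty}\ \inf_{\mu_1\le\cdots\le\mu_k}P_\mu(\mu_i\in I_n)\ge1-\alpha .
$$

## 5. Discussion

For ordered normal means with known covariance of the form (9), adaptation is compatible with a strict guarantee against the standard interval. The reason is that errors of a smooth confidence limit are accompanied by a larger set of near misses. On those near misses, moving the standard interval gains coverage.

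The constants in (6) were chosen for short proofs and are very conservative. At conventional levels, Theorem 2.7(c) is a constant-factor guarantee, and for small $k$ the interval will typically equal $S$. For two means, the intervals of Park, Kalbfleisch and Taylor (2014) and Cox (2024) are preferable.

Theorem 2.1 itself has moderate constants and accepts other limits. One simple choice is
$$
U=\min\{P_r(Y)+c_+s_r:\ r\ge i,\ s_r\le\kappa\sigma\},
$$
with the corresponding lower limit. Here $c_+$ is the $1-\beta$ quantile of $\max_r\{P_r(\mu)-P_r(Y)\}/s_r$ over the same indices, a distribution free of $\mu$. The resulting interval is valid and never longer than $S$. We do not claim the efficiency bound for it.

Our coverage statements concern one mean at a time, and the finite-sample results assume known covariance. We have not determined whether the order $1/z$ in Theorem 2.7(c) is sharp. For ordered means with arbitrary covariance, the worst-case ratio at a fixed level lies between the orders $k^{1/4}$ and $k^{1/2}$.

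## Appendix A

### A.1 Proof of Lemma 2.2

*The scale.* For $V\in\mathcal V_+$ and $V'\in\mathcal V_-$, let $f(y)$ be the maximum in the definition of $\tau$. Choose $\nu,\nu'\in\Theta$ with $\theta(\nu)>\theta(\nu')$. By (A1),
$$
0<\theta(\nu)-\theta(\nu')\le V(\nu)-V'(\nu')\le f(y)\big(\lambda+\|\nu-y\|+\|\nu'-y\|\big).
$$
Hence $\tau(y)>0$. Taking $V=V'=X$ gives $\tau(y)\le\sigma$.

The function $f$ has Lipschitz constant at most $\{s(V)+s(V')\}/\lambda$, and $f\ge\max\{s(V),s(V')\}$. Thus $\log f$ is $(2/\lambda)$-Lipschitz. So is the infimum $\log\tau$.

*The Lipschitz bound.* The function $\psi(s,\cdot)$ is continuous, and away from $t=s$,
$$
\Big|\frac{\partial\psi(s,t)}{\partial\log t}\Big|=\max(s,t)\le\psi(s,t).\tag{11}
$$
By (A2), each function inside the infimum in (6) has Lipschitz constant at most
$$
\kappa_0\sigma+2A\sigma/\lambda=\kappa\sigma .
$$
Each is bounded below by $\theta(\nu)-\sigma\|y-\nu\|$. Therefore $U$ is finite and $\kappa\sigma$-Lipschitz, unless the index set is empty. The argument for $L$ is the same.

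*Coverage.* Fix $\mu\in\Theta$, and let $t_0$ be a median of $\tau(Y)$. By (G1), the set
$$
E_1=\{y:|\log\tau(y)-\log t_0|\le2/\lambda\}
$$
has probability at least $1-2\bar\Phi(1)>0.68$.

Let $E_2$ be the set of $y$ such that, for every integer $j\ge0$ and every member $V$ of either family with $s(V)\le e^jt_0$,
$$
|V(y)-V(\mu)|\le(\Gamma+j+2)\,e^jt_0 .
$$
By (A3) and (G2), its complement has probability at most $\sum_{j\ge0}e^{-(j+2)^2/2}<0.15$.

If $s\le t_0$, then $\psi(s,t_0)=t_0$. If $e^{j-1}t_0<s\le e^jt_0$ with $j\ge1$, then $\psi(s,t_0)\ge je^{j-1}t_0$, while $\Gamma+j+2\le4\Gamma j$. Hence, on $E_2$,
$$
|V(y)-V(\mu)|\le4e\Gamma\,\psi(s(V),t_0)\qquad\text{for all }V\in\mathcal V_+\cup\mathcal V_- .\tag{12}
$$

The set $E=E_1\cap E_2$ is closed and has probability greater than $1/2$. By (G1), with probability at least $\Phi(a)$ there is a $y'\in E$ with $\|Y-y'\|\le a$. On this event,
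$$
|\log\tau(Y)-\log t_0|\le2(a+1)/\lambda\le1,
$$
so (11) gives $\psi(s,t_0)\le e\,\psi(s,\tau(Y))$ for all $s$. Apply (12) at $y'$ and use $4e^2<30$. For every $\pi$ on either family, we obtain
$$
|V_\pi(Y)-V_\pi(\mu)|\le a\,s(V_\pi)+A\,\psi(\pi,\tau(Y)).
$$
Together with (A1), this gives $L\le\theta(\mu)\le U$.

Finally, (1) gives $3\bar\Phi(a)\le\bar\Phi(z)$, which is the inequality $\bar\Phi(a)\le\beta$. Validity of $I$ follows from Theorem 2.1. $\square$

### A.2 Proof of Lemma 2.3

Write $\theta=\theta(\mu)$ and $\epsilon=\Gamma/z$. Because $1/z\le\min(\epsilon,3/2)$,
$$
\lambda\le Cz(1+\epsilon),\qquad
\frac{a+1}{z\kappa_0}=\Big(1+\frac2z\Big)\Big(1+\frac3{2z}\Big)(1+30\epsilon)\le1+C\epsilon .\tag{13}
$$

*Step 1: a bound for all data.* Let $t=\tau(Y)$. If $2t>\kappa_0\sigma$, then $|I|\le2z\sigma\le4zt/\kappa_0$.

Otherwise choose $V,V'$ for which the maximum defining $\tau(Y)$ is at most $2t$. The point masses at $V$ and $V'$ are allowed in (6). Since $\psi(s,t)\le4t$ for $s\le2t$, we get $U-L\le(2\lambda+4a+8A)t$. In both cases, for an absolute constant $C_1$,
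$$
|I|\le C_1z(1+\epsilon)\,\tau(Y).\tag{14}
$$

*Step 2: the mean of the scale.* Fix distributions $\pi_\pm$ on $\mathcal V_\pm$. Let $\delta_\pm$ be the corresponding maxima in the definition of $\Omega_\pm$, and put $\delta=\delta_++\delta_-$. It suffices to prove that $E_\mu|I|\le(1+C\epsilon)\delta$.

The $\pi_+$-average of $V(\mu)-\theta+zs(V)$ is at most $2\delta_+$. Some $V\in\mathcal V_+$ therefore satisfies $V(\mu)-\theta+zs(V)\le2\delta_+$. Choose $V'\in\mathcal V_-$ in the same way. As $\lambda\ge\max(z,1)$,
$$
E_\mu\tau(Y)\le\frac{E_\mu|V(Y)-V'(Y)|}{\lambda}+s(V)+s(V')
\le\frac{V(\mu)-V'(\mu)}z+2\{s(V)+s(V')\}\le\frac{4\delta}z.\tag{15}
$$
If $\epsilon\ge1$, the result follows from (14) and (15).

*Step 3: the case $\epsilon<1$.* On the event $\tau(Y)\le\delta/(2C_1z)$, (14) gives $|I|\le\delta$. On its complement, the inequalities $\psi(s,t)\le t+s^2/t$ and $\bar s(\pi_+)\le\delta/z$ give
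$$
\psi(\pi_+,\tau(Y))\le\tau(Y)+2C_1\delta/z .
$$

If $s(V_{\pi_+})\le\kappa_0\sigma$, use $\pi_+$ in (6) and put $\xi_+=|V_{\pi_+}(Y)-V_{\pi_+}(\mu)|$. Otherwise $\sigma<\delta_+/(z\kappa_0)$. In that case use $U^*\le X+a\sigma$ and put $\xi_+=|X-\theta|$. Either way, $E_\mu\xi_+\le\delta_+/(z\kappa_0)$, and on the complementary event
$$
U^*-\theta\le\frac{a\,\delta_+}{z\kappa_0}+\xi_++A\Big\{\tau(Y)+\frac{2C_1\delta}z\Big\}.
$$
The same reasoning bounds $\theta-L^*$, with $\delta_-$ and a variable $\xi_-$. Since $a/(z\kappa_0)\ge1$, on both events
$$
|I|\le\frac{a\,\delta}{z\kappa_0}+\xi_++\xi_-+2A\Big\{\tau(Y)+\frac{2C_1\delta}z\Big\}.
$$
Take expectations and use (13), (15) and $A/z=30\epsilon$. $\square$

### A.3 Proof of Lemma 2.4

(a) Let $\nu^*$ maximize $\theta$ over the intersection of $\Theta$ with the ball $\{\|\nu-\mu\|\le z\}$. The interior of the ball meets $\Theta$, so the normal cone of the intersection is the sum of the two normal cones. Thus $c=u+v$, where
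$$
u^\top(\nu-\nu^*)\le0\quad(\nu\in\Theta),\qquad v^\top(\nu^*-\mu)=z(v^\top\Sigma v)^{1/2}.
$$
Put $V_+(y)=\theta(\nu^*)+v^\top(y-\nu^*)$. Then $V_+\ge\theta$ on $\Theta$, and $V_+(\mu)+zs(V_+)=\theta(\nu^*)$. This is the required identity. It also gives $zs(V_+)\le\omega_+(\mu)\le z\sigma$. The construction of $V_-$ is symmetric.

(b) The interval $[V_-(Y)-zs(V_-),\,V_+(Y)+zs(V_+)]$ is valid. Its expected length at $\mu$ is at most
$$
\omega(\mu)+s(V_+)+s(V_-)\le(1+1/z)\,\omega(\mu).
$$

For the lower bound, let $\mathcal C$ be valid and put $d(t)=\inf\{\|\nu-\mu\|:\nu\in\Theta,\ \theta(\nu)=t\}$. The Neyman–Pearson lemma gives
$$
P_\mu(t\in\mathcal C)\ge\Phi\{z_{1-\alpha}-d(t)\}.
$$
By convexity, $\{t:d(t)\le r\}$ has length at least $\min(1,r/z)\,\omega(\mu)$ for $r\ge0$. By (1), $z_{1-\alpha}\ge z-1$. With $G\sim N(0,1)$, Fubini's theorem yields
$$
E_\mu|\mathcal C|\ge h\,\omega(\mu),\qquad h=E\min\{1,(z-1-G)_+/z\}.
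$$
We have $h\ge1-E(1+G)_+/z\ge1-2/z$, and also $h\ge\bar\Phi(1)>0.158$. Using the first bound for $z\ge4$ and the second for $z<4$ gives $1/h\le1+22/z$. $\square$

### A.4 Proof of Lemma 2.5

Conditions (A1) and (A2) follow from the ordering and the minimum-variance property. Let $i\le r\le r'$. The weights of $P_r$ are feasible in the problem defining $P_{r'}$. The first-order condition for that problem gives $\operatorname{Cov}(P_r-P_{r'},P_{r'})\ge0$. Therefore
$$
\operatorname{Var}(P_r-P_{r'})\le s_r^2-s_{r'}^2 .
$$

Let $B$ be a standard Brownian motion. Compare the variables $P_r(Y)-P_r(\mu)$ with $B(s_r^2)$, adding the zero variable to both families. By (G3),
$$
E\max_{r\ge i:\ s_r\le t}\{P_r(Y)-P_r(\mu)\}_+\le E\sup_{0\le x\le t^2}B(x)=t\sqrt{2/\pi}\le t .
$$
The same bound holds for the opposite sign, and for both signs on the other side of $i$. Adding the four bounds proves (A3). $\square$

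### A.5 Proof of Lemma 2.6

By symmetry it suffices to bound $\Omega_+$, and we may assume $\mu_i=0$. For $b>0$, define
$$
g_j=(b-\mu_j)_+\mathbf 1\{j\in Q\},\qquad H=\sum_jn_jg_j,\qquad v_j=n_jg_j/H,\qquad s^2=v^\top\Sigma v .
$$
The product $Hs$ is continuous in $b$. It tends to zero as $b\to0$ and to infinity as $b\to\infty$. Choose $b$ so that $Hs=z$.

For $0<x\le b$, the set $J_x=\{j\in Q:\mu_j<x\}$ contains $i$ and is closed downward within $Q$. Moreover $g_j=\int_0^b\mathbf 1\{j\in J_x\}\,dx$. Hence $v^\top Y=V_\pi(Y)$, where $\pi$ gives mass $N_{J_x}\,dx/H$ to $\bar Y_{J_x}$. Only finitely many distinct sets occur. Since $\operatorname{Var}(\bar Y_J)=1/N_J+\gamma$,
$$
\bar s(\pi)^2=b/H+\gamma=\delta/H,\qquad\text{where }\delta=b+\gamma H .
$$

Put $\nu=\mu+H\Sigma v=\mu+g+\gamma H\mathbf 1$. The vector $\mu+g$ replaces $\mu_j$ by $\max(\mu_j,b)$ on the upper set $Q$, so $\nu\in\Theta$. Also $\|\nu-\mu\|=Hs=z$. Thus $\delta=\nu_i\le\omega_+(\mu)$.

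We have $\nu_j=\delta$ whenever $v_j>0$. Therefore
$$
V_\pi(\mu)+zs=v^\top\mu+Hv^\top\Sigma v=v^\top\nu=\delta .
$$
Since $V_\pi(\mu)\ge0$, this gives $zs\le\delta$. Consequently $z^2\bar s(\pi)^2=\delta zs\le\delta^2$. Both terms in the definition of $\Omega_+$ are at most $\delta$, so $\Omega_+(\mu)\le\omega_+(\mu)$. $\square$

### A.6 Proof of Proposition 3.1

Put $\eta=(1-2\alpha)/2$. Suppose that priors $\Pi_0$ and $\Pi_1$ on $\Theta$ are supported on $\{\mu_1=0\}$ and $\{\mu_1=h\}$, and that the resulting laws of $Y$ are within $\eta$ in total variation. Under $\Pi_0$, a valid interval contains both $0$ and $h$ with probability at least $1-2\alpha-\eta=\eta$. Lemma 2.4 gives $\Lambda\le3\omega$. Thus some $\mu$ in the support of $\Pi_0$ satisfies
$$
\frac{E_\mu|J|}{\Lambda(\mu)}\ge\frac{\eta h}{3\,\omega(\mu)} .\tag{16}
$$

(a) We use a random-coding argument of the kind introduced by Wyner (1975). Let $d=m-1$ and $N=\lceil e^{d/20}\rceil$. Draw $x_1,\ldots,x_{2N}$ independently and uniformly from $\{\pm1/6\}^d$. By Hoeffding's inequality, with probability at least $1-N^2e^{-d/8}\to1$,
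$$
x_j^\top x_r\le d/72\qquad\text{for all }j\le N<r.\tag{17}
$$

Let $\phi_d$ be the standard normal density on $\mathbb R^d$. Let $f_0$ and $f_1$ be the averages of $\phi_d(\cdot-x_j)$ over the first and the last $N$ points. Their common expectation is
$$
\bar f(y)=\phi_d(y)\,e^{-d/72}\prod_j\cosh(y_j/6)\ge\phi_d(y)\,e^{-d/72}.
$$
Since $\int\phi_d(y-x_1)^2/\phi_d(y)\,dy=e^{d/36}$, for $b=0,1$ we have
$$
E\int\frac{(f_b-\bar f)^2}{\bar f}\le\frac{e^{d/24}}N\longrightarrow0 .
$$
For large $d$, we can therefore fix points satisfying (17) for which $f_0$ and $f_1$ are within $\eta/2$ in total variation.

Put $h=\eta$. Let $\Pi_0$ be uniform on the points $(0,x_j)$, $j\le N$, and let $\Pi_1$ be uniform on $(h,x_r)$, $r>N$. Let $\Theta$ be the convex hull of all these points. The first coordinate adds at most $h/\sqrt{2\pi}\le\eta/2$ to the total variation, so (16) applies.

Let $j\le N$. A point $(th,x)\in\Theta$ puts total weight $t$ on the second group. By (17), $x_j^\top(x_j-x)\ge td/72$. As $x_j$ has Euclidean norm $\sqrt d/6$, the distance from $x$ to $x_j$ is at least $t\sqrt d/12$. Hence $\omega(0,x_j)\le12zh/\sqrt d$, and (16) is at least $\eta\sqrt d/(36z)$.

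(b) We embed the estimation of an $\ell_1$ norm, a problem studied by Lepski, Nemirovski and Spokoiny (1999). Arrange the $4m$ successive differences of $\nu\in\mathbb R^k$ into blocks $p,q,p',q'\in\mathbb R^m$. The order restriction says that all four blocks are nonnegative. For $\zeta>0$, define the injective linear map
$$
T\nu=\Big(p-q,\ \ p'-q',\ \ \frac{\mathbf 1^\top(p+q+p'+q')}{\sqrt m},\ \ \frac{\nu_1-\mathbf 1^\top(p+q)}{\sqrt m},\ \ \zeta(p+q),\ \ \zeta(p'+q')\Big).
$$
Let $\Sigma=(T^\top T)^{-1}$. Then $\|\nu\|$ is the Euclidean norm of $T\nu$. Also $Y$ has the law of $\Sigma T^\top(T\mu+G)$, with $G$ standard normal.

Let $x$ be uniform on $\{\pm\epsilon\}^m$, with positive and negative parts $x_+$ and $x_-$. Define the priors by
$$
\begin{aligned}
\Pi_0:&\quad \mu_1=0,&(p,q,p',q')&=(0,0,x_+,x_-),\\
\Pi_1:&\quad \mu_1=m\epsilon,&(p,q,p',q')&=(x_+,x_-,0,0).
\end{aligned}
$$
The two scalar entries of $T\mu$ agree under these priors. The chi-square divergence of the mixture of $N(x,I_m)$ from $N(0,I_m)$ is $\cosh(\epsilon^2)^m-1\le e^{m\epsilon^4/2}-1$. The total variation between the two laws of $Y$ is therefore at most
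$$
(e^{m\epsilon^4/2}-1)^{1/2}+\zeta\epsilon\sqrt{2m}.
$$
This is at most $\eta$ when $\epsilon$ is a small multiple of $m^{-1/4}$, the multiple depending only on $\alpha$, and $\zeta$ is small enough.

Let $\mu$ be in the support of $\Pi_0$, and let $\nu\in\Theta$ satisfy $\|\nu-\mu\|\le z$. The blocks of $\nu$ obey
$$
\mathbf 1^\top(p'+q')\ge\epsilon^{-1}x^\top(p'-q')\ge m\epsilon-z\sqrt m,\qquad
\mathbf 1^\top(p+q+p'+q')\le m\epsilon+z\sqrt m .
$$
Thus $0\le\mathbf 1^\top(p+q)\le2z\sqrt m$. The fourth entry of $T$ then gives $-z\sqrt m\le\nu_1\le3z\sqrt m$, so $\omega(\mu)\le4z\sqrt m$. With $h=m\epsilon$, the bound (16) is at least $\eta\epsilon\sqrt m/(12z)$, which has order $k^{1/4}$. $\square$

### A.7 Proof of Proposition 4.1

The length bound follows from (2). For coverage, it suffices to consider an arbitrary sequence of ordered means $\mu_n$.

The construction is equivariant under common shifts and positive rescaling. Subtract $\mu_{ni}$ and multiply by $\sqrt n$. The target becomes zero, the working covariance becomes $\widehat\Sigma_n$, and the sample mean becomes
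$$
Y_n=\nu_n+\Delta_n,\qquad \nu_n=\sqrt n(\mu_n-\mu_{ni}\mathbf 1),\qquad \Delta_n=n^{-1/2}\sum_{j=1}^n\varepsilon_j .
$$
Let $e_{n1},e_{n2}$ be the endpoints given by (2) on this scale.

The first $m_n$ errors contribute $o_p(1)$ to $\Delta_n$. The remaining sum is independent of $\widehat\Sigma_n$ and converges in law to $N(0,\Sigma)$. Couple that sum with its limit. On an enlarged probability space, we obtain $G_n\sim N(0,I_k)$, independent of $\widehat\Sigma_n$, with $\Delta_n-\Sigma^{1/2}G_n=o_p(1)$. Put
$$
Y_n^*=\nu_n+\widehat\Sigma_n^{1/2}G_n .
$$
Since $\widehat\Sigma_n\to\Sigma$ in probability, $Y_n-Y_n^*=o_p(1)$. Let $e_{n1}^*,e_{n2}^*$ be the endpoints of the interval of Theorem 2.7 computed from $(Y_n^*,\widehat\Sigma_n)$. Conditioning on $\widehat\Sigma_n$ gives
$$
P(e_{n1}^*\le0\le e_{n2}^*)\ge1-\alpha .
$$

At the rescaled value $t$, the scalar EL ratio statistic equals $(\Delta_{ni}-t)^2/\Sigma_{ii}+o_p(1)$, uniformly for bounded $t$ (Owen, 2001; see also Garg, 2026, Lemma 2.3). The remainder depends only on the errors. By convexity of the statistic, the rescaled endpoints of $J_n$ are $\Delta_{ni}\pm z\sqrt{\Sigma_{ii}}+o_p(1)$. The functions $L^*$ and $U^*$ have Euclidean Lipschitz constants $O_p(1)$, and the endpoints in (2) are Lipschitz in their arguments. Hence $e_{nj}-e_{nj}^*=o_p(1)$ for $j=1,2$.

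Finally, adding $t\mathbf 1$ to $Y_n^*$ adds $t$ to each $e_{nj}^*$. Given $\widehat\Sigma_n$ and the differences between the coordinates of $Y_n^*$, each endpoint is therefore normal with variance $(\mathbf 1^\top\widehat\Sigma_n^{-1}\mathbf 1)^{-1}$. This variance converges in probability to a positive constant, so
$$
\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}P(|e_{nj}^*|\le\delta)=0,\qquad j=1,2 .
$$
It follows that $P(e_{n1}\le0\le e_{n2})\ge1-\alpha-o(1)$. $\square$
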